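# Knowing What Not to Do: The Sample Complexity of Action Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Action elimination rests on the idea that ruling actions out can be easier than finding the best one. In this work, we determine when this is so for a learner that must rely on rewards and transitions. The learner has to remove a fraction $q$ of the $A$ actions at every step while nearly preserving the optimal value. In large MDPs with effective horizon $H$, we show that its minimax loss is $\min\{1,qH\}$ times that of learning a policy, up to logarithms. Hence, if $A\le H$, ruling out a single action per state takes as many samples as solving the MDP. In deterministic MDPs, memory removes the obstacle: for an eliminator that sees the last $w$ states, the factor is $\min\{1,q(1+H/w)\}$, and $O(\log H)$ well-spaced past states do as well as the whole history. In stochastic MDPs with quasi-polynomially many states, even the whole history gains at most a factor $H^{o(1)}$, apart from logarithms.

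## 1 Introduction

Large action spaces slow down Reinforcement Learning (RL), and a common remedy is to shrink them. Zahavy et al. (2018) do this with an Action Elimination Network (AEN), which reads the last four observations of a text game and outputs a set of admissible actions. Their premise is that learning which actions to avoid can be easier than learning which to take. They support it with an external elimination signal, which turns elimination into a contextual bandit problem, and they leave elimination based on values to future work.

This leaves open whether the ease comes from the signal or from the task. The task does look much easier than control: to cross out one action among a hundred, a learner only needs to avoid the best one. In a bandit, this intuition is correct.

In this work, we study the same task in MDPs. A learner samples the environment and outputs an *eliminator*, which removes a fraction $q$ of the actions at every step. We charge it only for the value that becomes unreachable, even to an agent that knows the MDP.

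More specifically, we compute the ratio between the minimax loss of elimination and that of policy learning, at the same sample size. The ratio of sample complexities is its square.

| Eliminator sees | Deterministic transitions | Stochastic transitions |
|---|---|---|
| the current state | $\min\{1,qH\}$ | $\min\{1,qH\}$ |
| the last $w$ states | $\min\{1,q(1+H/w)\}$ | $\min\{1,qH\}$ † |
| the whole history | $q$ | $\min\{1,qH\}$ † |

The entries hold for large state spaces and are tight up to logarithms, with a further factor $H^{o(1)}$ at †. Thus elimination keeps its advantage at long horizons when the dynamics are deterministic and the eliminator has a long memory. Neither condition suffices alone.

## 2 Related Work

**Action elimination:** MacQueen (1967) discarded actions using bounds on the optimal value, and Even-Dar et al. (2006) learned such bounds from samples. Graur et al. (2026) use related tests to speed up exact planning. These methods remove actions that are certified to be suboptimal, so they may remove none. Zahavy et al. (2018) and Reboul et al. (2026) learn a mask that the environment defines. We fix the number of actions to remove and allow any method of choosing them.

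**Sample complexity of control:** With a generative model, an $\epsilon$-optimal policy costs $\tilde\Theta(SAH^3/\epsilon^2)$ samples (Azar et al., 2013; Li et al., 2020). Zurek and Chen (2026) determine this quantity up to constants. We show that the lower bound $\Omega(SAH^3/\epsilon^2)$ already holds for a much weaker task.

**Set-valued outputs:** Subset selection (Gupta, 1965) and list learning (Charikar and Pabbaraju, 2023) ask for a set containing a correct answer in one-step problems. Fard and Pineau (2011) construct action sets in MDPs from which *every* choice is near-optimal. We only require that some good policy survive. We know of no earlier minimax rates for this problem.

**Techniques:** Our algorithm uses the heavy-path decomposition of Sleator and Tarjan (1983). Our first hard domain adapts the unique-path graphs of Hesse (2003) and Coppersmith and Elkin (2006); see also Abboud and Bodwin (2018). Our second uses the sum-check method (Lund et al., 1992), its tensor-code form (Meir, 2013), the merging of claims along a line (Goldwasser et al., 2015), and universal hashing (Carter and Wegman, 1979; Impagliazzo et al., 1989). Replacing noisy samples by a few exact queries is an idea found in Ben-David and Blais (2020).

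## 3 Action Elimination

Consider an MDP with $S\ge2$ states, actions $\{0,\dots,A-1\}$ with $A\ge2$, and discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. Rewards are random, lie in $[0,1]$, and have means $r(s,a)$. We call the MDP *deterministic* if its transitions are deterministic. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1.** Let $q=k/A$ with $1\le k\le A-1$, and let $w\in\{1,2,\dots,\infty\}$. An *eliminator* $E$ with rate $q$ and window $w$ maps the time $t$, the last $w$ states (including $s_t$), and the actions between these states to a set of $k$ eliminated actions. The other actions are *admissible*.

Let $V_E(s)$ be the supremum of the expected discounted return from $s_0=s$ over policies that play only admissible actions. These policies may depend on the history, on $E$, and on the true MDP.

**Definition 2.** A *learner* makes at most $nSA$ adaptive calls to a generative model and outputs an eliminator. Each call returns a reward and a next state for a chosen state-action pair. The *minimax loss* is

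$$
\mathcal L(q,w)=\inf_{\text{learner}}\ \sup_{\text{MDP},\,s}\ \mathbb E\,[V^*(s)-V_E(s)],
$$

where the expectation is over the samples and the learner's coins. We write $\mathcal L_{\rm det}$ when the supremum is restricted to deterministic MDPs.

For $k=A-1$ an eliminator is a policy. Up to logarithms, the two minimax losses are then

$$
\xi=\sqrt{H^3/n}\quad(n\ge H),\qquad \xi_{\rm det}=H/\sqrt n .
$$

### 3.1 The advantage of elimination in bandits

For comparison, take $\gamma=0$ and $q\le1/2$. In each state, choose $k$ disjoint pairs of actions at random. Sample each chosen action $\lfloor n/(2q)\rfloor$ times and eliminate the empirical loser of each pair.

The best action is chosen with probability $2q$. If it is eliminated, the loss is at most the error in its pair's estimated difference, whose standard deviation is at most $\sqrt{2q/n}$. The expected loss is therefore at most $3q^{3/2}/\sqrt n$. So elimination needs only an $O(q^3)$ fraction of the samples that control needs.

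### 3.2 Elimination without memory

In an MDP, a good policy must survive about $H$ rounds of elimination. One might hope to coordinate the eliminations so that their effects do not add up. This is impossible in general (see Appendix B for the proof).

**Proposition 1.** *If $n\ge H$ and $S\ge(AH)^C$, then*

$$
c\min\{1,qH\}\,\xi\ \le\ \mathcal L(q,1)\ \le\ C\min\{1,qH\}\,\xi\sqrt{\log(SAn)} .
$$

For $\epsilon\le cH\min\{1,qH\}$, the sample complexity of loss $\epsilon$ is thus

$$
\tilde\Theta\!\left(\min\{1,qH\}^2\,\frac{SAH^3}{\epsilon^2}\right).
$$

When $A\le H$, this is the full cost of control even for $k=1$.

### 3.3 Elimination with memory

An eliminator with memory can infer where the agent is heading and keep the way open. In deterministic MDPs this removes the factor $H$ (Appendix B).

**Proposition 2.** *If $S\ge(AH)^C$, then for all $n\ge1$ and all $w$,*

$$
c\min\Big\{1,\,q\Big(1+\frac Hw\Big)\Big\}\xi_{\rm det}
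\le \mathcal L_{\rm det}(q,w)
\le C\min\Big\{1,\,q\Big(\log H+\frac Hw\Big)\log S\Big\}\xi_{\rm det}\sqrt{\log(SA)} .
$$

*The eliminator in the upper bound reads at most $\log_2H$ past states at each step.*

A stack of four consecutive states therefore has the same worst-case rate as no memory. With stochastic transitions, no amount of memory helps much (Appendix C).

**Proposition 3.** *If $n\ge H$ and $S\ge A^{C\log^2H}$, then*

$$
\mathcal L(q,\infty)\ \ge\ H^{-C/\log\log(4H)}\,\min\{1,qH\}\,\xi .
$$

*This holds even if the loss is measured at a single, known start state.*

The upper bounds in Propositions 1 and 2 hold for every $S\ge2$.

## 4 Method

We now describe the eliminator for deterministic MDPs. Sample every pair $n$ times. This reveals the transitions and gives empirical mean rewards $\hat r$. Let $\hat\pi$ be a deterministic stationary policy that is optimal for $\hat r$, and let $J=\lfloor\log_2\min\{w,H\}\rfloor$.

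**Route trees:** For each state $s$ and each $1\le j\le J$, we build a tree $\mathcal T_j(s)$. Its nodes are the pairs $(i,s')$ such that $0\le i\le2^j$ and $s'$ is reachable from $s$ in exactly $i$ steps. By forward dynamic programming, give each non-root node one parent edge, so that its path from the root maximizes the discounted $\hat r$-return among all paths to that node. Then delete the nodes that lie on no tree path to depth $2^j$.

The *heavy action* of an internal node leads to its child with the most leaves, with ties broken in a fixed way. All other edges are *light*. The tree has at most $S$ leaves, and a light edge at least halves the number of leaves below. So each path from the root has at most $\log_2S$ light edges.

> **Algorithm 1: checkpoint elimination**
>
> Draw independent uniform orderings $O_0,O_1,\dots$ of the actions.
>
> **function** Eliminate($t$, window)
> 1. Set $P\leftarrow\{\hat\pi(s_t)\}$.
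> 2. If $q\le1/(2J+2)$, then for $j=1,\dots,J$:
>    - set the checkpoint $t_j\leftarrow2^j\lfloor t/2^j\rfloor$;
>    - if $(t-t_j,s_t)$ is a node of $\mathcal T_j(s_{t_j})$, add its heavy action to $P$.
> 3. Return the first $k$ actions of $O_t$ outside $P$.

We call the actions in $P$ *protected*. Every checkpoint lies in the window, since $t-t_j<2^j\le w$.

When an elimination breaks the optimal trajectory, the agent can replace a short piece of it by a tree path. If that path is also broken, it replaces a piece twice as long. A tree path is broken with probability $O(q\log S)$ whatever its length, so each scale contributes equally to the loss bound.

## 5 Hard Domains

Both domains consist of a known passage followed by rooms with unknown contents. We use a zero-reward absorbing *sink*, and all unspecified actions lead to it. Unused states are further sinks.

The agent *types* a number in $\{0,\dots,K-1\}$ by playing its $\lceil\log_AK\rceil$ digits in base $A$, least significant first. The state stores the digits typed so far, which takes fewer than $2K$ states. An out-of-range number leads to the sink.

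**Rooms:** On entering a room, the agent types the index of one of its $K$ *leaves* and moves there. A room thus has at most $3K$ states. We use one of two kinds of leaves.

- *Deterministic leaves.* Every action stays at the leaf and pays a Bernoulli$(1/2)$ reward. A *needle* is an exceptional action with mean $1/2+\alpha$.
- *Stochastic leaves* (for $n\ge H$). Every action pays $1$, moves to the sink with probability $1/H$, and otherwise stays. For a needle, this probability is $(1-\alpha)/H$.

A needle raises the optimal value of its leaf by an amount $\Delta$. In the first case $\Delta=\alpha H$. In the second,

$$
\Delta=\frac{H}{1+\gamma(1-\alpha)}-\frac H{1+\gamma}\ge\frac{\alpha H}8 .
$$

There are $M$ rooms, with $MK\ge S/10$. An unknown set $W$ of rooms is *rich*. Each rich room has one needle, placed uniformly and independently among its $KA$ leaf-action pairs. Other rooms have none. Everything outside the leaves is known to the learner and pays zero.

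The next lemma lets us forget about samples (Appendix A).

**Lemma 1.** *For every $\eta\in(0,1]$, one can choose $\alpha$ so that $\Delta\ge c\eta^{3/2}\xi_{\rm det}$ for deterministic leaves, $\Delta\ge c\eta^{3/2}\xi$ for stochastic leaves, and the following holds. Every learner has a randomized simulator that only asks questions of the form "is this room rich?". For every $W$, its output has the same law as the learner's, and it asks at most $\eta M$ questions in expectation.*

In both domains, an unrestricted agent can enter a rich room with certainty, and every path from the start to a leaf has the same length $T=O(H)$. Since $\gamma^H\ge1/4$, we have $\gamma^T\ge c$. Therefore

$$
V^*(s_0)-V_E(s_0)\ \ge\ c\,\Delta\inf_{\text{admissible }\pi}\Pr\nolimits_\pi(\text{no rich room is entered}). \tag{1}
$$

**Lattice domain:** Set

$$
h=\max\{1,\lfloor\min\{H/w,\,1/q\}\rfloor\},\qquad D=64A^2,\qquad \psi(v)=v+hDv^2 .
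$$

There are *decision states* $(i,x)$ for $0\le i<h$ and $x\in\mathbb Z_p$, and one room for each element of $\mathbb Z_p$. The modulus $p\ge h^2D^3$ is chosen in Appendix B. At $(i,x)$, each *direction* $v\in\{0,\dots,D-1\}$ has a *password* $\phi(i,x,v)$, which is an action.

At $(i,x)$, the agent plays an action $a$ and then types a direction $v$. If $a\ne\phi(i,x,v)$, it moves to the sink. Otherwise, let $x'=x+\psi(v)$. If $i=h-1$, the agent enters room $x'$. If not, it passes to $(i+1,x')$ through a corridor of $w$ states, advancing with action $0$. The corridor depends only on $(i+1,x')$.

By convexity, some rooms can be reached only by keeping one direction throughout. The corridors hide this direction from the eliminator. The passwords prevent the eliminator from concentrating its damage on a few directions.

**Riddle domain:** Here each decision must remain unpredictable given all earlier ones. Set

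$$
h=\min\{H,1/q\},\qquad b=2\lceil\log_2(4h)\rceil .
$$

Let $m\ge3$ be the least integer with $b^m\ge16h$, and put $d=b^m$, $\ell=mb$, and $R=\lceil h/\ell\rceil$. Take a prime $p\in[16A^3\ell,32A^3\ell]$, and let $G=\{0,\dots,2b-1\}\subset\mathbb F_p$.

The secret is a uniformly random polynomial $f$ over $\mathbb F_p$ in $m$ variables, of degree less than $b$ in each. There are $p^d$ such polynomials. Rooms are indexed by $(z,v)\in G^m\times\mathbb F_p$, and room $(z,v)$ is rich when $f(z)=v$.

The agent carries a *claim* $(z,v)$, which is *true* if $f(z)=v$. It first types a value $v$ for $z=0$. The game then has two phases. All its draws are uniform and independent, and a failed check leads to the sink.

1. *Challenge rounds $1,\dots,R$.* The game draws $z'\in\mathbb F_p^m$, $\lambda\in\mathbb F_p\setminus\{0\}$, and $\mu\in\mathbb F_p$. The agent types $y\in\mathbb F_p$, and then the coefficients of a univariate polynomial $g$ of degree less than $\ell$. The game checks that $g(0)=v$ and $\lambda g(1)+\mu=y$. It draws $\tau\in\mathbb F_p$, and the claim becomes $(z+\tau(z'-z),\,g(\tau))$.
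2. *Descent rounds $i=1,\dots,m$.* The agent types a polynomial $g$ of degree less than $b$. The game checks that $g(z_i)=v$. It draws $\tau\in G$ and sets $z_i\leftarrow\tau$ and $v\leftarrow g(\tau)$.

Finally the agent enters room $(z,v)$. The state stores only a step counter, the claim, and the current round's challenge and digits.

*Honest play* starts with $v=f(0)$, types $y=\lambda f(z')+\mu$, and takes $g$ to be the restriction of $f$ to the relevant line. It always enters a rich room. To fill $S$ states, we use several copies of this game with independent secrets. The start state moves to a uniformly random copy.

In both domains the passage is known. An elimination signal computed from it, such as a parser that rejects illegal moves, therefore leaves the lower bounds intact.

## 6 Summary

We determined how much easier it is to eliminate actions than to choose one. Without memory, the advantage vanishes once $q$ reaches $1-\gamma$. In deterministic MDPs, a few exponentially spaced checkpoints restore it. In stochastic MDPs, memory barely helps, which gives a worst-case reason to seek external signals that carry information about optimality.

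Several questions remain. Proposition 3 loses a factor $H^{o(1)}$ and needs quasi-polynomially many states, and we do not know whether either is necessary. We have not determined the rates for small state spaces, or for deterministic MDPs with one known start state. It would also be interesting to let the learner remove a fraction of all state-action pairs, distributed among the states as it likes.

## Appendix A: Proof of Lemma 1

Let $\theta=\eta/8$, $N=MKA$, and $n_1=\lceil10n/\theta\rceil\le11n/\theta$. Choose $\alpha=\theta^{3/2}/(5\sqrt n)$ for deterministic leaves and $\alpha=\theta^{3/2}\sqrt{H/n}/5$ for stochastic leaves. This gives the stated bounds on $\Delta$.

The KL divergence from one needle sample to one ordinary sample is at most their $\chi^2$ divergence. This is $4\alpha^2$ in the first case and at most $2\alpha^2/H$ in the second. By Pinsker's inequality, the laws of $n_1$ samples are within total variation $\theta$. We can therefore write them as

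$$
(1-\theta)P+\theta P_{\rm needle}\qquad\text{and}\qquad(1-\theta)P+\theta P_{\rm ordinary},
$$

with a common distribution $P$.

To *inspect* a leaf-action pair is to find out whether it is a needle. The simulator first inspects each pair independently with probability $\theta$. It draws the first $n_1$ samples of an uninspected pair from $P$, and those of an inspected pair from the appropriate remainder. It then runs the learner. When the learner requests more than $n_1$ samples of a pair, the simulator inspects that pair, if it has not already, and continues with its true law.

This simulation is exact. At most $nSA/n_1\le\theta N$ pairs are sampled more than $n_1$ times, so the number $I$ of inspections satisfies $\mathbb EI\le2\theta N$.

To implement inspections, mark one uniformly random pair in every room, and declare it a needle exactly when the room is rich. A question is needed only when a marked pair is inspected.

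Fix $W$. Until a room's mark is found, it is uniform among the room's uninspected pairs. So an inspection in a room with fewer than $KA/2$ earlier inspections triggers a question with probability at most $2/(KA)$. All other questions concern rooms with at least $KA/2$ inspections, and there are at most $2I/(KA)$ such rooms. The expected number of questions is at most $4\,\mathbb EI/(KA)\le\eta M$. ∎

## Appendix B: Proofs of Propositions 1 and 2

### B.1 Upper bound in Proposition 1

We use Theorem 1 of Li et al. (2020). For known rewards in $[0,1]$ and $0<\epsilon\le H$, it states that $CH^3\epsilon^{-2}\log(SAH/(\epsilon\delta))$ samples per pair yield a deterministic stationary policy that is $\epsilon$-optimal at all states with probability at least $1-\delta$.

Use half the samples to compute $\hat r$. Apply the theorem with the other half to the MDP with rewards $\hat r$, taking $\delta=1/n$ and $\epsilon=C\xi\sqrt{\log(SAn)}$. If $\epsilon>H$, any policy will do. Replacing $\hat r$ by $r$ costs at most $2H\|r-\hat r\|_\infty$, and Hoeffding's inequality gives

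$$
\mathbb E\|r-\hat r\|_\infty\le C\sqrt{\log(SA)/n}. \tag{2}
$$

The resulting policy thus satisfies $\mathbb E\|V^*-V^{\hat\pi}\|_\infty\le C\xi\sqrt{\log(SAn)}$.

In each state $s$, eliminate a uniformly random $k$-subset of the actions other than $\hat\pi(s)$. Any fixed action is eliminated with probability at most $k/(A-1)\le2q$.

Condition on $\hat\pi$. Follow an optimal policy until the first time $\tau$ at which its action is eliminated, and then follow $\hat\pi$. This policy is admissible and loses at most $\|V^*-V^{\hat\pi}\|_\infty\,\mathbb E\gamma^\tau$. The unrestricted optimal trajectory is independent of the random subsets, so

$$
\mathbb E\gamma^\tau\le\min\Big\{1,\ \sum_{t\ge0}2q\gamma^t\Big\}=\min\{1,2qH\}.\qquad∎
$$

### B.2 Upper bound in Proposition 2

Condition on $\hat r$ and let $\sigma=\|r-\hat r\|_\infty$. The policy $\hat\pi$ is always admissible, so the loss is at most $2\sigma H$. If $q>1/(2J+2)$, then $q\log H\log S\ge c$, and (2) completes the proof.

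Suppose now that $q\le1/(2J+2)$. Then $J+1\le A/2$ and $k\le A/2$. So Algorithm 1 is well defined, and on any fixed history it eliminates each unprotected action with probability at most $2q$.

Fix an optimal trajectory $(s_t^*,a_t^*)_{t\ge0}$ from the start state. A *block of level $j$* is an interval $[t,t+2^j)$ with $t$ divisible by $2^j$. We define a procedure Route, used only in the analysis. It takes such a block and a history ending at $s_t^*$ at time $t$. It either fails or returns an admissible extension ending at $s^*_{t+2^j}$.

- At level $0$, it returns $a_t^*$ if this action is admissible, and fails otherwise.
- At level $j\ge1$, it calls itself on the first half of the block. If that succeeds, it calls itself on the second half with the extended history. If both succeed, it returns their concatenation.
- If either half fails, it discards that work and *repairs* the block. It takes the path in $\mathcal T_j(s_t^*)$ to $(2^j,s^*_{t+2^j})$, returns it if it is admissible, and fails otherwise.

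Run Route on consecutive blocks of level $J$. At the first failure, follow $\hat\pi$ from the start of the failed block. The result is an admissible trajectory, so its return is a lower bound on $V_E$.

**Probability of failure.** Whether a block $[t,t+2^j)$ is called, and with which history, depends only on $O_0,\dots,O_{t-1}$. Given these orderings, its tree path and the protected sets along that path are fixed.

The heavy edges of the path are protected, because the level-$j$ checkpoint state is $s_t^*$. Each of its at most $\log_2S$ light edges is eliminated with probability at most $2q$. Failure requires this path to be inadmissible. Hence a block is called and fails with probability at most

$$
\rho=2q\log_2S .
$$

This bound also holds at level $0$. A repair requires one of the two halves to fail, so it has probability at most $2\rho$.

**Cost of repairs.** On a repaired block $B$, the tree path has the same endpoints as the optimal segment and at least its $\hat r$-return. It therefore loses at most $2\sigma\sum_{t\in B}\gamma^t$. These bounds sum to $2\sigma H$ over the blocks of any one level. Switching to $\hat\pi$ at $s_t^*$ at time $t$ loses at most $2\sigma H\gamma^t$.

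The final trajectory consists of optimal steps, tree paths on disjoint repaired blocks, and possibly one such switch. Its expected loss is at most

$$
2\sigma H\rho\Big(2J+\frac1{1-\gamma^{2^J}}\Big)\le2\sigma H\rho\Big(2J+1+\frac H{2^J}\Big),
$$

where we used $\gamma^L\le(1+L/H)^{-1}$. Since $H/2^J\le2\max\{1,H/w\}$, the result follows from (2). ∎

### B.3 Lower bounds

We use the lattice domain. Its parameters satisfy $h\le H$ and

$$
\tfrac13\min\{1,q(1+H/w)\}\le qh\le1. \tag{3}
$$

The corridors on a path have total length at most $H$. Typing a direction takes at most $8$ steps.

Take $K=3ADh+\lceil H\rceil$ and $p=\lfloor(S-1)/(4K)\rfloor$. The passage has at most $pK$ states and the rooms have at most $3pK$. If $S\ge(AH)^C$, then $p\ge h^2D^3$ and $pK\ge S/10$. Typing a leaf index takes $O(\log H)$ steps, so $T=O(H)$.

**Unique paths.** For $y\in\mathbb Z_p$ and a direction $v$, the *line* $(y,v)$ visits the decision states $(i,x_i)$, where $x_i=y-(h-i)\psi(v)$. We claim that it is the only path from $(0,x_0)$ to room $y$.

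Suppose that $\sum_{i<h}\psi(v_i)\equiv h\psi(v)\pmod p$. Both sides lie in $[0,h^2D^3)$, so they are equal as integers. Reducing modulo $hD$ gives $\sum v_i=hv$, and hence $\sum v_i^2=hv^2$. Thus $\sum(v_i-v)^2=0$, which proves the claim.

**Choosing passwords.** In an episode starting at a state $(0,x)$, both the time and the window at a decision state are determined by that state. An eliminator therefore induces a family of $k$-sets $E(i,x)$. It *cuts* the line $(y,v)$ if $\phi(i,x_i,v)\in E(i,x_i)$ for some $i$.

We claim that some choice of passwords has the following property.

> (∗) For every family $E(i,x)$ of $k$-sets and every $Y\subseteq\mathbb Z_p$ with $|Y|\ge p/2$, at least a fraction $qh/4$ of the lines with $y\in Y$ are cut.

Choose the passwords uniformly and independently, and fix $E$ and $Y$. Distinct lines use disjoint triples $(i,x,v)$. They are therefore cut independently, each with probability $1-(1-q)^h\ge qh/2$.

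The expected number of cut lines with $y\in Y$ is at least $|Y|Dqh/2\ge16Ahp$. By Chernoff's bound, this number falls below half its mean with probability at most $e^{-2Ahp}$. There are at most $2^{Ahp+p}<e^{2Ahp}$ choices of $(E,Y)$. So (∗) holds for some passwords, which we now fix.

**The loss.** Apply Lemma 1 with $\eta=1/4$ and run the simulator with $W=\emptyset$. Let $E$ be its output, and let $Y$ be the set of rooms it does not ask about. By Markov's inequality, $|Y|\ge p/2$ with probability at least $1/2$.

Independently, draw a uniform line $(y,v)$. Consider the instance $W=\{y\}$ with start state $(0,x_0)$. If $y\in Y$, the simulator with the same coins outputs the same $E$ on this instance. By (∗), the probability that $y\in Y$ and the line is cut is at least

$$
\frac12\cdot\frac12\cdot\frac{qh}4 .
$$

On this event, no admissible policy enters the rich room. By (1), the average loss is at least $cqh\Delta$, so some instance and start state have at least this expected loss.

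By (3), deterministic leaves give the lower bound in Proposition 2. Stochastic leaves with $w=1$ give the lower bound in Proposition 1. ∎

## Appendix C: Proof of Proposition 3

We use the riddle domain. We show that the learner knows little about the secret, that honest play is therefore often blocked, and that a blocked agent has a substantial chance of missing the rich rooms.

**Parameters.** We have $1<h\le A$, $b\ge6$, and

$$
m=O\Big(\frac{\log(4h)}{\log\log(4h)}\Big),\qquad \ell=O(\log^2(4h))=O(h),\qquad p=A^{O(1)} .
$$

Also $R\ell\le h+\ell\le p/2$. Before the descent, the agent types $L=1+R(\ell+1)$ field elements. Since $d\ge16h$ and $d\ge8\ell$,

$$
L+1\le2+2h+2\ell\le d/2. \tag{4}
$$

The passage of one copy has at most $K=A^{O(\ell)}$ states, and we give each room $K$ leaves. A copy has $M_0=2^mdp$ rooms and at most $4KM_0=A^{O(\ell)}$ states. Under the assumption on $S$, we can use $\lfloor(S-2)/(4KM_0)\rfloor\ge1$ copies, which contain at least $S/10$ leaves. Moreover, $T=O(R\ell+\ell)=O(H)$.

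**Step 1: many secrets remain possible.** Apply Lemma 1 with stochastic leaves and $\eta=2^{-m}/176$. Let $f$ be the secret of the copy that the episode visits, and let $Q$ count the simulator's questions about that copy. The copy is uniform and independent of the simulator, so $\mathbb EQ\le\eta M_0=dp/176$. With $Q_0=\lfloor dp/44\rfloor$, Markov's inequality gives $\Pr(Q>Q_0)\le1/4$.

Condition on the visited copy, the other secrets, and the simulator's coins. The simulator becomes a decision tree whose questions have the form "is $f(z)=v$?". Delete the questions for which $f(z)$ is determined by earlier positive answers. This can only decrease $Q$, and each positive answer now imposes a new independent linear equation on $f$. Put

$$
B=\sum_{i\le d/2}\binom{Q_0}i\le\Big(\frac{2eQ_0}d\Big)^{d/2}\le(p/8)^{d/2}.
$$

A branch of the tree is determined by the positions of its positive answers. This has two consequences.

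- At most $Bp^{d/2}$ polynomials receive $d/2$ positive answers within the first $Q_0$ questions.
- At most $B$ complete branches have length at most $Q_0$ and fewer than $d/2$ positive answers. Those followed by fewer than $p^{d/2}$ polynomials account for at most $Bp^{d/2}$ polynomials in total.

Each count is at most $p^d/8$. Hence, with probability at least $1/2$ overall, the set $\mathcal F$ of polynomials following the observed branch has $|\mathcal F|\ge p^{d/2}$. Condition on such a branch. Then $E$ is fixed and $f$ is uniform on $\mathcal F$.

**Step 2: honest play is often blocked.** Run honest play, ignoring $E$. Let $\mathcal G_i$ record all draws and actions before the challenge of round $i\le R$. Given $\mathcal G_i$, the secret is uniform on a subset $\mathcal F_i\subseteq\mathcal F$. For fixed draws of the game, these subsets partition $\mathcal F$ into at most $p^L$ parts. By (4),

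$$
\mathbb E\frac1{|\mathcal F_i|}\le\frac{p^L}{|\mathcal F|}\le\frac1p .
$$

The first honest action of round $i$ is

$$
a_i=\big((\lambda f(z')+\mu)\bmod p\big)\bmod A .
$$

Let $\nu_i$ be its law given $\mathcal G_i$ and the challenge. Then $\mathbb E\|\nu_i\|_2^2$ is the probability that two independent uniform elements $f,f'$ of $\mathcal F_i$ give the same action under a common fresh challenge. This can happen in three ways.

- The event $f=f'$ has probability at most $1/p$.
- If $f\ne f'$, then $f(z')=f'(z')$ with probability at most $(\ell-1)/p$, by the Schwartz–Zippel lemma.
- If $f(z')\ne f'(z')$, their images under $x\mapsto\lambda x+\mu$ form a uniform pair of distinct field elements. These agree modulo $A$ with probability at most $(\lceil p/A\rceil-1)/(p-1)\le1/A$.

Writing $U$ for the uniform law on actions, we obtain $\mathbb E\|\nu_i-U\|_2^2\le\ell/p$.

The set $E_i$ eliminated at this step is determined by $\mathcal G_i$ and the challenge, even with an unlimited window. By Cauchy–Schwarz,

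$$
\mathbb E\,|\nu_i(E_i)-q|\le\sqrt{A\ell/p}\le\frac1{4A}\le\frac q4 .
$$

Let $\beta_i$ be the probability that $a_j\in E_j$ for some $j\le i$, with $\beta_0=0$. The events of earlier rounds are determined by $\mathcal G_i$, so

$$
\beta_i-\beta_{i-1}\ge q(1-\beta_{i-1})-q/4 .
$$

It follows that $\beta_R\ge\min\{1/2,\,qR/4\}\ge qh/(4\ell)$.

**Step 3: a false claim persists.** Fix the MDP, the eliminator, and an admissible policy. Couple this policy with honest play by using the same draws. If some $a_i$ is eliminated, the policy must depart from honest play before the descent.

At its first departure, the policy falls into the sink, makes a false initial claim, or submits a dishonest polynomial $g$ in that round. Indeed, a dishonest $y$ passes the check only if $g(1)\ne f(z')$. Similarly, whenever the current claim is false, the check forces $g$ to differ from the honest polynomial.

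A dishonest $g$ produces a true claim only if it agrees with the honest polynomial at the fresh point $\tau$. This has probability at most $\ell/p$ in a challenge round, and at most $(b-1)/(2b)\le1/2$ in a descent round. So, conditionally on any history up to the first departure, the policy enters no rich room with probability at least

$$
(1-R\ell/p)\,2^{-m}\ge2^{-m-1}.
$$

**Conclusion.** Combining the three steps with (1) and Lemma 1, the expected loss at the start state is at least

$$
c\,\Delta\cdot\frac12\cdot\frac{qh}{4\ell}\cdot2^{-m-1}\ \ge\ c\,\frac{2^{-5m/2}}{\ell}\,qh\,\xi .
$$

Finally, $qh=\min\{1,qH\}$ and $m+\log\ell=O(\log H/\log\log(4H))$, which gives the stated bound. ∎
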